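# Exponential Cost of Omitting One Constraint in the Partial Spectral Projected Gradient Method with Active-Set Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active-set method of Andretta, Birgin and Martínez alternates internal iterations on the faces of a polytope with Partial Spectral Projected Gradient (PSPG) iterations, whose projections omit distant constraints. We study the cost of this omission on least-distance problems with $n$ variables and at most $p$ constraints, which one full projection solves. If each projection omits at most one constraint, there are at most $2^n$ PSPG iterations. This is sharp up to a constant factor: for every bounded positive range of activity tolerances and every stopping tolerance, some instance with exponentially many constraints requires $2^{n-4}-2$ such iterations. With only $6n$ constraints, $2^{\Omega(n)}$ may be required. With two omitted constraints and $p\ge 6n$, the count may reach $(p/n)^{\Omega(n)}$. The instances are degenerate. The lower bounds hold for every admissible internal algorithm, including exact minimization on faces. Without internal iterations, the same instances take at most two iterations.

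**Key words:** Linear constraints, partial projections, active-set methods, worst-case complexity, lower bounds.

## 1 Introduction

The Spectral Projected Gradient (SPG) method [7] carries the steplength of Barzilai and Borwein [4] over to convex feasible sets. For bound constraints, it serves as the face-leaving step of several active-set methods [5, 6]. On a general polytope, however, each projection is a quadratic program involving all the constraints.

Andretta, Birgin and Martínez [2] proposed to project only onto the constraints whose slack does not exceed a tolerance, an idea related to Powell's tolerant algorithm [15]. They combined the resulting Partial SPG (PSPG) iterations with internal iterations on faces, and proved finite termination on bounded polytopes. Their theorem allows any tolerances above a fixed $\delta_{\min}>0$ and any internal algorithm that satisfies a mild assumption. It gives no bound on the number of iterations.

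One might hope for a good bound when few constraints are omitted, or at least when the internal algorithm is powerful enough. We examine this for the objective function $\frac12\|x-c\|^2$. One SPG iteration solves such a problem, so every additional projection is caused by the omission of constraints. Fix a stopping tolerance and a range $[\delta_{\min},\delta_{\max}]$ for the activity tolerances. We prove the following.

1. If each projection omits at most one constraint, there are at most $2^n$ PSPG iterations. For $n\ge6$, an instance with exponentially many constraints requires $2^{n-4}-2$ of them.
2. For $n=10,15,20,\dots$, an instance with at most $6n$ constraints and data of polynomial length requires $2^{n/5}-2$ PSPG iterations, each omitting one constraint.
3. With two omitted constraints there is no bound in terms of $n$ alone. For the same values of $n$ and $p\ge6n$, an instance with at most $p$ constraints requires $(p/n)^{\Omega(n)}$ PSPG iterations.

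Each instance works for all admissible internal algorithms and all tolerances in the given range. The normals have unit length, so the omitted constraints are those whose hyperplanes are most distant. On the instances of items 1 and 2, larger tolerances can help only by making the projection a full one. If the internal iterations are removed, every instance takes at most two iterations. Thus the two strategies of [2] can work against each other.

Exponential examples based on counters go back to Klee and Minty [12]; see also [1, 14]. For minimum-norm problems, De Loera, Haddock and Rademacher [8] gave one for Wolfe's method. Disser and Mosis [9] recently covered several further insertion rules and the Lawson–Hanson method. Bach, Disser, Huiberts and Mosis [3] obtained a bound valid for all pivot rules when a convex quadratic is maximized. These results concern methods that update their working sets one element at a time. They do not apply to a PSPG iteration, which here solves the entire problem except for one or two constraints, and may be followed by exact minimization on a face.

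The closest positive result is that of Johnson and Guestrin [11]. Their working-set method also moves a feasible point towards the solution of a relaxed least-distance problem, but it always retains the constraints active at the previous relaxed solution. We show that this rule makes the count polynomial when a fixed number of constraints is omitted. PSPG iterations with nondecreasing tolerances obey the rule automatically, and internal iterations can break it.

Sections 2 and 3 describe the problem and the algorithm. Upper bounds are proved in Section 4. Section 5 contains a general construction, from which Section 6 derives the lower bounds. Section 7 discusses their scope.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $P_A$ for the Euclidean projection onto $A$, $\bar A$ for the closure of $A$, and $[x,y]$ for the segment joining $x$ and $y$. The coordinate vectors of $\mathbb R^m$ are $e^1,\dots,e^m$. Arithmetic is exact.

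## 2 Statement of the problem

Let $s_1,\dots,s_p$ be affine functions on $\mathbb R^n$. We call $s_i(x)$ the *slack* of constraint $i$ at $x$. For $W\subset\{1,\dots,p\}$, let
$$\Omega_W=\{x\in\mathbb R^n\mid s_i(x)\ge0\text{ for all }i\in W\}.$$
We assume that $\Omega=\Omega_{\{1,\dots,p\}}$ is nonempty and bounded, and consider the problem
$$\text{Minimize } f(x)=\tfrac12\|x-c\|^2\ \text{ subject to } x\in\Omega. \tag{1}$$
Its solution is denoted by $x^*$.

The *face* of $x\in\Omega$ is the set $F$ of feasible points that have the same active constraints as $x$. The projection of $-\nabla f(x)$ onto the subspace parallel to $F$ is denoted by $g_S(x)$. In particular, $g_S$ vanishes at vertices.

For a tolerance vector $\delta\in[0,\infty]^p$, the *working set* at $x$ is
$$W(x,\delta)=\{i\mid s_i(x)\le\delta_i\}.$$
The remaining constraints are *omitted*.

If $y=P_{\Omega_W}(c)$, the KKT conditions and Carathéodory's theorem give a set $B\subset W$ of at most $n$ constraints, all active at $y$, such that $y=P_{\Omega_B}(c)$. We call $B$ a *basis* of this projection.

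## 3 Main Algorithm

The following is the method of [2], started at a feasible point.

**Algorithm 3.1.** The data are $x^0=x^1\in\Omega$, $\delta_{\min}>0$, $\varepsilon\ge0$ and $\alpha\in(0,1/2]$. Initially $k=1$ and the number of consecutive boundary hits is zero.

**Step 1.** *Internal iteration.* If there have been 20 consecutive boundary hits, or if $\|g_S(x^k)\|_\infty\le\varepsilon$, go to Step 2. Otherwise obtain $x^{k+1}$ from the internal algorithm. Count a boundary hit if a new constraint has become active, and reset the count if not. Increase $k$ and repeat Step 1.

**Step 2.** *Stopping test.* Select $\delta^k$ with all components at least $\delta_{\min}$, and let $W_k=W(x^k,\delta^k)$. Stop if
$$\|P_{\Omega_{W_k}}(x^k-\nabla f(x^k))-x^k\|_\infty\le\varepsilon.$$

**Step 3.** *PSPG iteration.* With the safeguarded spectral coefficient $\sigma_k$, compute the *target*
$$\bar x^k=P_{\Omega_{W_k}}(x^k-\sigma_k\nabla f(x^k)).$$
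Obtain $x^{k+1}$ by Armijo backtracking with parameter $\alpha$, starting from the last feasible point of $[x^k,\bar x^k]$. Reset the count of boundary hits, increase $k$ and go to Step 1.

The *pure PSPG method* is this algorithm with Step 1 skipped. The internal algorithm is restricted only by the following assumption of [2], which is in force throughout.

**Assumption A1**

- *An internal iteration that starts in a face $F$ ends in $\bar F$ and does not increase $f$.*
- *An infinite sequence of consecutive internal iterates in one face contains a point with $\|g_S\|_\infty\le\varepsilon$.*

We assume that the safeguarding interval for $\sigma_k$ contains 1, as does the interval $[10^{-10},10^{10}]$ used in [2]. The Hessian of $f$ is the identity, and the default coefficient is 1 when the spectral quotient is undefined. Hence $\sigma_k=1$ for all $k$.

**Lemma 3.1.** *In a PSPG iteration for (1), $\bar x^k=P_{\Omega_{W_k}}(c)$, the point $x^{k+1}$ is the last feasible point of $[x^k,\bar x^k]$, and $f(x^{k+1})<f(x^k)$. If $\bar x^k\in\Omega$, then $x^{k+1}=x^*$ and the algorithm stops there.*

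*Proof.* We have $x^k-\nabla f(x^k)=c$. Let $d=\bar x^k-x^k$, which is nonzero because the stopping test failed. Since $x^k\in\Omega_{W_k}$, the projection inequality gives $\nabla f(x^k)^Td\le-\|d\|^2$. Hence, for $t\in(0,1]$,
$$f(x^k+td)-f(x^k)\le t(1-t/2)\nabla f(x^k)^Td\le\alpha t\,\nabla f(x^k)^Td<0.$$
The first trial step is therefore accepted. It is positive because omitted constraints are inactive at $x^k$.

A feasible target minimizes $f$ on a superset of $\Omega$, so it equals $x^*$. At $x^*$ we have $g_S=0$, and the working set contains all the active constraints, so the stopping test holds. □

## 4 Upper Bounds

With one omitted constraint, the active sets are governed by a binary counter.

**Theorem 4.1.** *Apply Algorithm 3.1 to (1), and assume that each PSPG iteration omits at most one constraint. Then there are at most $2^n$ PSPG iterations.*

*Proof.* Let $y^i$ be the projection of $c$ when only constraint $i$ is omitted, and let $E=\{i\mid y^i\ne x^*\}$. Omitting a constraint outside a basis of $x^*$ does not change the projection, so $m=|E|\le n$. For $i\in E$ the point $y^i$ is infeasible, so $s_i(y^i)<0$. Renumber the constraints so that $E=\{1,\dots,m\}$ and $f(y^1)\ge\dots\ge f(y^m)$. We claim that
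$$s_j(y^i)=0\quad\text{for }1\le i<j\le m. \tag{2}$$
Indeed, if $s_j(y^i)>0$, then $y^i$ remains the unique minimizer when both $i$ and $j$ are omitted. The point $y^j$ is feasible for that relaxation and differs from $y^i$. Thus $f(y^i)<f(y^j)$, contrary to the numbering.

Define
$$\Phi(x)=\sum_{j\in E,\ s_j(x)>0}2^{j-1}.$$
Internal iterations keep active constraints active, so they do not increase $\Phi$. If a PSPG iteration omits $i\in E$, then $i$ is inactive before the iteration and active after it. By (2), active constraints $j\in E$ with $j>i$ remain active. So $\Phi$ decreases by at least $2^{i-1}-\sum_{j<i}2^{j-1}=1$, and this can happen at most $2^m-1$ times. Any other PSPG iteration has target $x^*$ and is the last one. □

For an arbitrary number of omitted constraints, the classical argument of counting faces gives the next bound.

**Theorem 4.2.** *Apply Algorithm 3.1 to (1) with $\varepsilon=0$, and let each internal iteration minimize $f$ on the closure of the current face. Then there are at most $(ep/n)^n$ PSPG iterations.*

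*Proof.* Each internal iteration ends with $g_S=0$, so the count of boundary hits never exceeds one. Thus every PSPG iteration starts at the unique minimizer of $f$ on a face. By strict descent, these faces are distinct. The affine hull of a face is determined by at most $n$ constraints, and $p>n$ because $\Omega$ is bounded. Hence there are at most $\sum_{j\le n}\binom pj\le(ep/n)^n$ faces. □

The last upper bound uses the retention rule of [11] and is of the kind familiar from optimization with few violated constraints [13]. We need the following theorem of Frankl [10]. *Suppose that $|A_k|\le r$, $|B_k|\le n$ and $A_k\cap B_k=\emptyset$ for $k=1,\dots,M$, and that $A_k\cap B_l\neq\emptyset$ whenever $k<l$. Then $M\le\binom{n+r}r$.*

**Theorem 4.3.** *Apply Algorithm 3.1 or the pure PSPG method to (1). Assume that each PSPG iteration omits at most $r$ constraints, and retains the constraints of the preceding working set that are active at the preceding target. Then there are at most $\binom{n+r}r$ PSPG iterations. The retention hypothesis always holds for the pure PSPG method with componentwise nondecreasing tolerances.*

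*Proof.* Consider a PSPG iteration $k$ that is not the last. Its target violates a constraint that is active at $x^{k+1}$ and stays active until the next PSPG iteration. The next working set contains this constraint and a basis of $\bar x^k$. Therefore $f$ increases strictly along the sequence of targets.

Let $A_k$ be the omitted set and $B_k\subset W_k$ a basis of $\bar x^k$. If $k<l$ and $A_k\cap B_l=\emptyset$, then $\bar x^k\in\Omega_{B_l}$. This gives $f(\bar x^k)\ge f(\bar x^l)$, a contradiction. So Frankl's theorem applies.

In the pure method, if $i\in W_k$ and $s_i(\bar x^k)=0$, then $s_i(x^{k+1})\le s_i(x^k)\le\delta^k_i\le\delta^{k+1}_i$. This proves the last assertion. □

## 5 Construction of Hard Instances

Fix $0<\delta_{\min}\le\delta_{\max}<\infty$ and $\varepsilon\ge0$. Consider an instance of (1) with $\|\nabla s_i\|=1$ for all $i$, together with a starting vertex. We call it *$(r,M)$-hard* if the following hold whenever all tolerances lie in $[\delta_{\min},\delta_{\max}]$.

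1. Every run of Algorithm 3.1 performs at least $M$ PSPG iterations. At the start of each of the first $M$, exactly $r$ slacks exceed $\delta_{\max}$ and all the others are at most $\delta_{\min}$.
2. The pure PSPG method stops after at most two iterations.

We use two kinds of constraints. *Gates* determine the targets and truncate the PSPG steps. *Fences* ensure that each truncated step ends inside an edge. On that edge, the internal algorithm can only descend to a prescribed vertex, where the process starts again.

### 5.1 The Counter

Let $m\ge2$ and $\beta\ge2$ be integers, and let $N=2\beta^{m-1}-1$. Write each $\tau\in\{0,\dots,N\}$ as
$$\tau=d_1+2\sum_{j=2}^m d_j\beta^{j-2},\qquad d_1\in\{0,1\},\quad d_2,\dots,d_m\in\{0,\dots,\beta-1\}. \tag{3}$$
For $\tau\ge1$, let $\ell(\tau)$ be the least $j$ with $d_j(\tau)\ne0$. Passing from $\tau$ to $\tau-1$ decreases digit $\ell(\tau)$ by one and raises all lower digits from zero to their maximal values. Since $\ell(\tau)=1$ exactly when $\tau$ is odd,
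$$\ell(\tau)\ne\ell(\tau-1)\quad\text{for }\tau\ge2. \tag{4}$$

An *encoding* is a sequence of distinct vectors $q^0,\dots,q^N\in\mathbb R^D$, with first coordinate 1, such that
$$(q^{\tau-1})^T(q^\tau-q^{\tau-1})\ge1\quad\text{for }\tau\ge2. \tag{5}$$
Given an encoding, let $R=\max_\tau\|q^\tau\|$ and choose an integer
$$K\ge\max\{2R^2+28m^2,\ 8\delta_{\max}/\delta_{\min}\}. \tag{6}$$
We first work in $\mathbb R^m\times\mathbb R^D$, with variables $(\omega,q)$ and $c=(e^1+\dots+e^m,0)$.

### 5.2 Gates

Gates are linear functions of $\omega$ that are required to be nonnegative. They form sets $\mathcal G_1,\dots,\mathcal G_m$ of $r$ gates each. We define them together with the *marked points*
$$y^i=(Y^i,0),\quad i=1,\dots,m,\qquad\qquad z^\tau=(\omega^\tau,q^\tau),\quad\tau=0,\dots,N.$$
In both cases below $\omega^0=0$. For $\tau\ge1$, the vector $\omega^\tau$ is determined by the prescribed values $T_j(z^\tau)$, because the map $\omega\mapsto(T_1,\dots,T_m)$ is invertible.

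**Case $r=1$.** Here we require $\beta=2$. With $\omega_{m+1}=0$, let
$$T_j=(K+1)\omega_{j+1}-K\omega_j,\qquad\mathcal G_j=\{T_j\},\qquad Y^i=e^1+\dots+e^i.$$
Set $T_j(z^\tau)=1$ for $j=\ell(\tau)$, and $T_j(z^\tau)=d_j(\tau)/K$ otherwise.

**Case $r=2$.** Here $\beta$ is arbitrary. Let
$$T_j=\sum_{l\ne j}\omega_l-K\omega_j,\qquad G_j=-K\omega_j,\qquad\mathcal G_j=\{T_j,G_j\},\qquad Y^i=e^i.$$
Set $T_j(z^\tau)=1$ for $j=\ell(\tau)$, and $T_j(z^\tau)=0$ otherwise.

The PSPG step from $z^\tau$, $\tau\ge1$, will end at
$$u^\tau=\frac{Kz^\tau+y^{\ell(\tau)}}{K+1}.$$

**Lemma 5.1.** *Let $\tau\ge1$ and $i=\ell(\tau)$. In both cases:*

1. *The point $y^i$ is the projection of $c$ onto the set defined by the gates outside $\mathcal G_i$.*
2. *$\|\omega^\tau\|_\infty\le3m/K$.*
3. *At $z^\tau$, the gates in $\mathcal G_i$ are at least 1 and the others lie in $[0,2/K]$. At $u^\tau$, all gates lie in $[0,2/K]$.*
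4. *$T_i(u^\tau)=0$, and every gate that vanishes at $u^\tau$ also vanishes at $z^{\tau-1}$.*

*Proof.* Let $r=1$. The value $T_j(y^i)$ is $1$ for $j<i$, $-K$ for $j=i$, and $0$ for $j>i$. The gates $T_m,\dots,T_{i+1}$ force $\omega_j\le0$ for all $j>i$, and hence $\|x-c\|^2\ge m-i$. Equality holds at $y^i$, which proves part 1.

The recursion $\omega_j=(1+1/K)\omega_{j+1}-T_j/K$ gives
$$|\omega_j^\tau|\le(m/K)(1+1/K)^m\le3m/K.$$
Substituting the values at $z^\tau$ and $y^i$ gives
$$T_j(u^\tau)=\frac{d_j(\tau-1)}{K+1}\quad\text{for all }j,$$
and parts 3 and 4 follow.

Let $r=2$. We have $T_i(y^i)=G_i(y^i)=-K$, while $T_j(y^i)=1$ and $G_j(y^i)=0$ for $j\ne i$. The gates $G_j$, $j\ne i$, force $\|x-c\|^2\ge m-1$, with equality at $y^i$. This proves part 1.

Let $\rho=1/(K+1-m)$, so that $1/K<\rho\le2/K$. Adding the equations that define $\omega^\tau$ gives $\sum_j\omega_j^\tau=-\rho$, and then
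$$\omega_j^\tau=-\frac{T_j(z^\tau)+\rho}{K+1}.$$
This proves part 2. It also gives $G_i(z^\tau)\in(1,1+\rho)$ and $G_j(z^\tau)\in(0,\rho)$ for $j\ne i$. Consequently $G_j(u^\tau)\in(0,\rho)$ for all $j$. Moreover, $T_i(u^\tau)=0$ and $T_j(u^\tau)=1/(K+1)$ for $j\ne i$. Finally, $T_i(z^{\tau-1})=0$, by (4) if $\tau\ge2$ and because $\omega^0=0$ if $\tau=1$. □

### 5.3 Fences

For $\tau\ge1$, the vectors $0,q^\tau,q^{\tau-1}$ are affinely independent. Thus $y^{\ell(\tau)},z^\tau,z^{\tau-1}$ span a two-dimensional plane $\Pi_\tau$, on which the map $(\omega,q)\mapsto q$ is injective.

A *system of fences* is a finite family $\mathcal H$ of affine functions with the following properties.

**(F1)** Each function is nonnegative at all marked points.

**(F2)** For each $\tau\ge1$, the functions that vanish at both $z^\tau$ and $y^{\ell(\tau)}$ have $\Pi_\tau$ as their common zero set.

Given such a system, let $Q$ be the polytope defined by the gates, the fences, and the $m+D+1$ inequalities of a simplex that contains all marked points in its interior. By Lemma 5.1 and (F1), all the points $z^\tau$ and $u^\tau$ belong to $Q$.

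**Lemma 5.2.** *For $\tau\ge2$, the point $u^\tau$ lies in the relative interior of an edge of $Q$, and $z^{\tau-1}$ is an endpoint of this edge. Moreover,*
$$(z^{\tau-1}-c)^T(u^\tau-z^{\tau-1})\ge\tfrac12,\qquad\|u^\tau-z^{\tau-1}\|\le K. \tag{7}$$

*Proof.* Let $i=\ell(\tau)$. By (F1), a fence vanishes at $u^\tau$ exactly when it vanishes at both $z^\tau$ and $y^i$. So the fences active at $u^\tau$ define $\Pi_\tau$. The gate $T_i$ is active at $u^\tau$ and is not constant on $\Pi_\tau$. All active gates vanish at $z^{\tau-1}$, and the simplex constraints are inactive. Hence the constraints active at $u^\tau$ define exactly the line through the distinct points $u^\tau$ and $z^{\tau-1}$. This line meets $Q$ in an edge with $u^\tau$ in its relative interior.

Suppose that all the fences that define $\Pi_{\tau-1}$ in (F2) vanish at $u^\tau$. Then they vanish at $y^i$, so $\Pi_{\tau-1}$ contains both $y^i$ and $y^{\ell(\tau-1)}$. These points are distinct by (4), and both have $q=0$. This contradicts injectivity on $\Pi_{\tau-1}$. Thus some fence is zero at $z^{\tau-1}$ and positive at $u^\tau$, and the edge ends at $z^{\tau-1}$.

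The $q$-part of $u^\tau-z^{\tau-1}$ is $q^\tau-q^{\tau-1}-q^\tau/(K+1)$. By Lemma 5.1, each of its $\omega$-components has absolute value at most $7m/K$, and each $\omega$-component of $z^{\tau-1}-c$ has absolute value at most 2. By (5) and (6),
$$(z^{\tau-1}-c)^T(u^\tau-z^{\tau-1})\ge1-\frac{R^2+14m^2}{K}\ge\frac12.$$
Finally, all marked points have norm at most $\sqrt m+R\le K/2$. □

### 5.4 Normalization and Behavior of the Algorithm

**Theorem 5.1.** *Let $r=2$, or let $r=1$ and $\beta=2$. Given an encoding in $\mathbb R^D$ and a system of fences $\mathcal H$, there is an $(r,N-1)$-hard instance with $n=m+D+1$ variables and $|\mathcal H|+rm+n+1$ constraints.*

*Proof.* Multiply the gates by $2\delta_{\max}$. Multiply each remaining constraint of $Q$ by a positive number so that its values at the marked points are at most $\delta_{\min}/2$. By Lemma 5.1 and (6), the gates of $\mathcal G_{\ell(\tau)}$ are now at least $2\delta_{\max}$ at $z^\tau$. All other slacks at $z^\tau$, and all slacks at $u^\tau$, are at most $\delta_{\min}/2$.

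We obtain unit normals with one more variable $v$. Choose $\mu>2Kn\varepsilon$, larger than the gradient norms of all the rescaled constraints. Impose $v\ge0$, and replace each constraint $h\ge0$ by
$$s_h(X,v)=\frac{2\mu^2h(X/\mu)-(\mu^2-\|\nabla h\|^2)\,v}{\mu^2+\|\nabla h\|^2}\ge0. \tag{8}$$
Then $\|\nabla s_h\|=1$, and $s_h(\mu x,0)$ equals $h(x)$ times a constant in $[1,2]$. The resulting polytope $\Omega$ is bounded, and its intersection with $\{v=0\}$ is $\mu Q\times\{0\}$. The point to be projected is $(\mu c,0)$.

If $(X,v)$ satisfies a set of constraints that includes $v\ge0$, then so does $(X,0)$. Hence the projection of $(\mu c,0)$ onto such a set is $(\mu y,0)$, where $y$ is the corresponding projection of $c$. From now on we identify $x$ with $(\mu x,0)$. For tolerances in $[\delta_{\min},\delta_{\max}]$, exactly the gates of $\mathcal G_{\ell(\tau)}$ are omitted at $z^\tau$, and nothing is omitted at $u^\tau$.

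By Lemma 5.2, the points $z^1,\dots,z^{N-1}$ are vertices. Start at $z^{N-1}$, and suppose that the algorithm has reached $z^\tau$, where $1\le\tau\le N-1$. Let $i=\ell(\tau)$. Since $g_S=0$, Step 2 is executed.

The point $y^i$ satisfies all the constraints of the working set, so it is the projection of $c$ by part 1 of Lemma 5.1. The first $q$-coordinates of $z^\tau$ and $y^i$ differ by $\mu>\varepsilon$ after scaling, so the stopping test fails. The point $u^\tau$ is feasible, and $T_i$ is negative beyond it on $[z^\tau,y^i]$. By Lemma 3.1, the next iterate is $u^\tau$.

Now let $\tau\ge2$. The face $F$ of $u^\tau$ is the relative interior of the edge in Lemma 5.2. By (7) and convexity, $f$ increases strictly along this edge as one moves away from $z^{\tau-1}$, and
$$\|g_S(x)\|_\infty\ge\frac{\mu}{2K\sqrt n}>\varepsilon\quad\text{for all }x\in F.$$
While the iterates stay in $F$, there are no boundary hits, so only internal iterations are performed. By the first part of Assumption A1, they remain in $[z^{\tau-1},u^\tau]$. By the second part, they cannot stay in $F$ forever. Therefore they reach $z^{\tau-1}$.

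By induction, the first $N-1$ PSPG iterations start at $z^{N-1},\dots,z^1$, with the required slacks. The pure PSPG method moves from $z^{N-1}$ to $u^{N-1}$, where nothing is omitted. It then stops after at most one more iteration. □

## 6 Lower Bounds

It remains to provide encodings and fences. The parameters $\delta_{\min}$, $\delta_{\max}$ and $\varepsilon$ are still arbitrary but fixed.

### 6.1 Sharpness in the Dimension

We place the counter on a parabola, as in the classical construction of cyclic polytopes and in [3].

**Theorem 6.1.** *For every $n\ge6$ there is a $(1,\,2^{n-4}-2)$-hard instance with $n$ variables and at most $n2^{n-4}$ constraints.*

*Proof.* Take $r=1$, $\beta=2$, $m=n-4$ and $q^\tau=(1,\tau,\tau^2)$. This is an encoding with $D=3$. Let $w_1,\dots,w_m$ be the coordinates of $\omega$ in the basis $Y^1,\dots,Y^m$.

Fix $\tau\ge1$ and let $i=\ell(\tau)$. Choose a linear function $L$ of the first two coordinates of $q$ such that $\sum_{l\ne i}w_l+L$ vanishes at $z^\tau$ and $z^{\tau-1}$. Let $g$ be the linear function of $q$ with $g(q^\nu)=(\nu-\tau)(\nu-\tau+1)$ for all $\nu$. For large $C$, the function
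$$h_\tau=\sum_{l\ne i}w_l+L+Cg$$
vanishes at $z^\tau,z^{\tau-1},y^i$ and is positive at all other marked points. Here we use that $h_\tau(y^l)=1$ for $l\ne i$, and that $g(q^\nu)\ge2$ for $\nu\notin\{\tau,\tau-1\}$.

Let $\psi_1,\dots,\psi_{m+1}$ be affine functions with common zero set $\Pi_\tau$. For small $\kappa>0$, the functions
$$h_\tau,\quad h_\tau+\kappa\psi_1,\quad\dots,\quad h_\tau+\kappa\psi_{m+1}$$
have the same signs as $h_\tau$ at the marked points, and their common zero set is $\Pi_\tau$. Call them group $\tau$, and let $\mathcal H$ consist of all $N$ groups. Then (F1) holds.

A function of group $\nu$ vanishes at both $z^\tau$ and $y^{\ell(\tau)}$ exactly when $\tau\in\{\nu,\nu-1\}$ and $\ell(\tau)=\ell(\nu)$. By (4), this means $\nu=\tau$, so (F2) holds. Theorem 5.1 gives an instance with $N-1=2^m-2$ and with $(m+2)2^m+m+3\le n2^m$ constraints. □

A run on this instance can be completed with infinite tolerances after its first $2^{n-4}-2$ PSPG iterations. It then satisfies the hypothesis of Theorem 4.1. So the worst case with at most one omitted constraint is $\Theta(2^n)$.

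### 6.2 Instances with Few Constraints

The preceding proof uses separate fences for each value of the counter. They can be shared, because each digit interacts with the lower digits only through a borrow.

**Theorem 6.2.** *Let $n=5m$, where $m\ge2$.*

1. *There is a $(1,\,2^{m}-2)$-hard instance with $n$ variables and at most $6n$ constraints.*
2. *For each integer $\beta\ge2$, there is a $(2,\,2\beta^{m-1}-2)$-hard instance with $n$ variables and at most $3\beta n$ constraints.*

*If $\delta_{\min},\delta_{\max},\varepsilon$ are rational, each entry of the data can be taken rational, of length polynomial in $n$, $\log\beta$ and the lengths of these three parameters.*

*Proof.* For part 1 take $r=1$ and $\beta=2$. For part 2 take $r=2$.

*Encoding.* Let $o_j(\tau)$ be 0 if $d_1(\tau)=\dots=d_j(\tau)=0$, and 1 otherwise. Thus $o_0=0$, $o_1=d_1$, and $o_j-o_{j-1}$ is the indicator of $\ell(\tau)=j$. We use the $D=4m-1$ coordinates
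$$q=\big(\varphi,\ \theta,\ d_1,\ (d_j,\lambda_j,\pi_j,o_j)_{j=2}^m\big),$$
with $o_1$ as a second name for the coordinate $d_1$. At $q^\tau$, the coordinates $d_j$ and $o_j$ take the values $d_j(\tau)$ and $o_j(\tau)$, and
$$\varphi=1,\qquad\theta=\Lambda\tau,\qquad\lambda_j=d_j^2,\qquad\pi_j=o_{j-1}d_j,\qquad\text{where }\Lambda=2m\beta^2.$$
In (5), the coordinate $\theta$ contributes at least $4m^2\beta^4$, and every other coordinate contributes at least $-\beta^4$. So this is an encoding.

The prescribed value $T_j(z^\tau)$ is $(1-1/K)(o_j-o_{j-1})+d_j/K$ if $r=1$, and $o_j-o_{j-1}$ if $r=2$. Both expressions are linear in $q^\tau$. Hence there is a matrix $A$ such that $\omega^\tau=Aq^\tau$ for all $\tau$. Let $w_1,\dots,w_m$ now be the coordinates of $\omega-Aq$ in the basis $Y^1,\dots,Y^m$. Then
$$w(z^\tau)=0,\qquad w(y^i)=e^i.$$

*Local functions.* For $j\ge2$, call $(o_{j-1}(\tau),d_j(\tau))$ the *state of level $j$*. It determines the four coordinates $d_j,\lambda_j,\pi_j,o_j$ of $q^\tau$. Given $a,b\in\{0,\dots,\beta-1\}$, define the linear function
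$$g=\lambda_j-2a(d_j-\pi_j)-2b\pi_j+a^2(\varphi-o_{j-1})+b^2o_{j-1}.$$
At $q^\tau$ it equals $(d_j-a)^2$ if $o_{j-1}=0$, and $(d_j-b)^2$ if $o_{j-1}=1$. So it vanishes in the states $(0,a)$ and $(1,b)$, and is at least 1 in every other state.

For each of the four coordinates $\xi$ of level $j$, let $\xi^0$ and $\xi^1$ be its values in the states $(0,a)$ and $(1,b)$. Put
$$\psi_\xi=\xi-\xi^0(\varphi-o_{j-1})-\xi^1o_{j-1}.$$
This function vanishes in both states, and $|\psi_\xi(q^\tau)|<\beta^2$ for all $\tau$.

Let $H_j(a,b)$ consist of $g$ and the four functions $g+\psi_\xi/\beta^2$. Each of these five linear functions is nonnegative at every $q^\tau$, and vanishes there exactly when level $j$ is in state $(0,a)$ or $(1,b)$. At any $q\in\mathbb R^D$ where all five vanish, the coordinates of level $j$ are fixed linear functions of $\varphi$ and $o_{j-1}$.

*Fences.* The family $\mathcal H$ contains
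$$w_1,\dots,w_m,\qquad 1-\varphi-\sum_{l=1}^m w_l,\qquad\theta-\Lambda\Big(d_1+2\sum_{j=2}^md_j\beta^{j-2}\Big). \tag{9}$$
The last two functions vanish at all marked points. For each $j\ge2$, the family also contains
$$h+\sum_{l\le j}w_l,\qquad h\in H_j(0,\beta-1), \tag{10}$$
$$h+\sum_{l\ne j}w_l,\qquad h\in H_j(a,a-1),\quad1\le a\le\beta-1, \tag{11}$$
$$h+\sum_{l\ge j}w_l,\qquad h\in H_j(a,a),\quad0\le a\le\beta-1. \tag{12}$$
Property (F1) is immediate.

To check (F2), fix $\tau\ge1$ and $j\ge2$, and let $i=\ell(\tau)$ and $a=d_j(\tau)$. There are three possibilities.

| | Fences of level $j$ vanishing at $y^i$ | State at $\tau$ | Those also vanishing at $z^\tau$ come from | State at $\tau-1$ |
|---|---|---|---|---|
| $i>j$ | (10) | $(0,0)$ | $H_j(0,\beta-1)$ | $(1,\beta-1)$ |
| $i=j$ | (11) | $(0,a)$, $a\ge1$ | $H_j(a,a-1)$ | $(1,a-1)$ |
| $i<j$ | (12) | $(1,a)$ | $H_j(a,a)$ | $(0,a)$ or $(1,a)$ |

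In each case, exactly one group of five fences of level $j$ vanishes at both $z^\tau$ and $y^i$, and this group also vanishes at $z^{\tau-1}$. In (9), the function $w_i$ is positive at $y^i$, and all the others vanish at the three points. Hence the common zero set in (F2) contains $\Pi_\tau$.

On this zero set, $\varphi$ and $d_1$ determine the coordinates of levels $2,\dots,m$ successively. Then (9) determines $\theta$ and $w$, and therefore $\omega$. So the zero set has dimension at most two and equals $\Pi_\tau$.

*Size.* Theorem 5.1 applies with $n=m+D+1=5m$ and $|\mathcal H|\le m+2+10\beta(m-1)$. The number of constraints is at most $10\beta(m-1)+8m+3\le3\beta n$.

The integer $K$ can be chosen of polynomial length, since $\log R=O(m\log\beta)$. The matrix $A$ and the functions $w_l$ come from inverting integer matrices of order $m$ with entries bounded by $K+1$. All marked points have norm at most $K$, so the simplex, the scaling factors and $\mu$ can be chosen rational of polynomial length. Formula (8) uses only rational operations, because the gradient norms appear squared. □

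For $p\ge6n$, take $\beta=\lfloor p/(3n)\rfloor$ in part 2. Since $p/n\le\beta^4$ and $2\beta^{m-1}-2\ge\beta^{m/2}$, the instance requires at least $(p/n)^{n/40}$ PSPG iterations. Thus, in the setting of Theorem 4.2, the worst case is $(p/n)^{\Theta(n)}$ whether two constraints or arbitrarily many may be omitted. Already for $n=10$, the count can grow linearly with $p$.

### 6.3 Unbounded Tolerances

When $r=1$, the upper limit $\delta_{\max}$ serves only to exclude a full projection.

**Corollary 6.1.** *Apply Algorithm 3.1 to a $(1,M)$-hard instance, with arbitrary tolerances $\delta_i^k\in[\delta_{\min},\infty]$. Then either some working set contains all the constraints, or there are at least $M$ PSPG iterations.*

*Proof.* At a point where only one slack exceeds $\delta_{\min}$, the only incomplete working set available is the one given by the tolerance $\delta_{\min}$. By induction, a run without a complete working set coincides, through $M$ PSPG iterations, with a run that uses this tolerance. □

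The implementation in [2] uses $\delta_i^k=\bar\delta^k\max\{1,|s_i(0)|\}$. The factor $\bar\delta^k$ starts at $0.1$ and is multiplied by 100 after each PSPG iteration whose largest feasible step is below $0.1$. The proof of Theorem 5.1 needs the bound $\delta_i^k\le\delta_{\max}$ only for the gates, which satisfy $s_i(0)=0$. Therefore our $(r,M)$-hard instances with $\delta_{\min}=0.1$ and $\delta_{\max}=100^M$ force $M$ PSPG iterations under this rule as well. Their data have exponential length, so the assertion about polynomial length in Theorem 6.2 does not extend to this rule.

## 7 Final Remarks

The finite termination theorem of [2] cannot be strengthened to a polynomial bound under its own hypotheses. This remains so with the identity as Hessian, a single constraint omitted from each projection, and any choice of internal algorithm. On least-distance problems, the worst-case number of PSPG iterations is 1 when nothing is omitted, $\Theta(2^n)$ when at most one constraint is omitted, and not bounded in terms of $n$ when two are.

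The examples are thin, degenerate polytopes that depend on the tolerance range, and they do not contradict the good practical behavior reported in [2]. We do not know whether nondegenerate examples exist for every internal algorithm. Our upper bounds are proved only for problem (1).

The proofs also suggest a safeguard. An internal iteration can move far from a constraint that supported the last projection, and a rule based only on slacks then forgets that constraint. Retaining it, as in [11], is possible within Algorithm 3.1 by giving it an infinite tolerance. By Theorem 4.3, this reduces the bound to $n+1$ for one omitted constraint and to $(n+1)(n+2)/2$ for two.
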